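# A Dichotomy in Query Learning of Decision Trees of Unbounded Depth over Regular Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies decision trees of unbounded depth over $k$-variable regular patterns, for each fixed $k$ and each finite pattern alphabet of at least two letters. Call a letter *spare* if it may appear in queries but appears in no pattern. With one spare letter, trees over two-variable patterns, which include all trees over substring motifs, are exactly learnable in polynomial time from membership and equivalence queries. The hypotheses can be evaluated efficiently but need not be trees. For $k\le 1$ no spare letter is needed.

The remaining cases are $k=2$ without a spare letter and $k\ge 3$ with or without one. If one-way functions secure against polynomial-size circuits exist, membership queries do not help in these cases. Polynomial-time PAC learning with them is then possible if and only if Boolean decision trees are polynomial-time PAC learnable from random examples alone.

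## 1 Introduction

One letter that occurs in no pattern makes decision trees over substring motifs learnable with queries, whatever their depth. Arikawa *et al.* [1992] introduced decision trees over regular patterns to discover motifs in amino acid sequences. They proved polynomial-time learnability when both the depth $d$ and the number $k$ of variables are fixed, by an enumeration whose exponent grows with $k2^d$. Their practical algorithms put no bound on the depth, and they noted that no proof covers these algorithms. This raises the question of when a small tree of arbitrary depth can be learned efficiently.

From random examples alone, the question contains the learning of Boolean decision trees. The classical algorithm for that problem takes quasi-polynomial time [Ehrenfeucht and Haussler 1989], and Vardi [2026] rules out polynomial time under subexponential hardness assumptions for learning with errors. With membership queries, however, Boolean trees are learnable in polynomial time [Bshouty 1995]. We determine when queries have the same effect for trees over patterns. Table 1 summarizes the answer.

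| | No spare letter | A spare letter |
|---|---|---|
| $k\le1$ | polynomial | polynomial |
| $k=2$ | Boolean | polynomial |
| $k\ge3$ | Boolean | Boolean |

*Table 1: Learning with queries, for at least two pattern letters. "Boolean" means equivalent to learning Boolean decision trees from random examples alone, assuming one-way functions.*

The threshold passes through the class used in the experiments of Arikawa *et al.*, whose nodes test patterns $x\alpha y$. For proteins, the code X for an unidentified residue is a natural spare letter. For this class our algorithm also finds the motifs themselves: its final hypothesis tests exactly those substrings on which the target depends.

Earlier query algorithms for regular patterns cover small automata or unions. Bounded unions of regular patterns and arbitrary unions of substring patterns reduce to deterministic automata, while arbitrary unions with unrestricted numbers of variables are as hard as DNF formulas [Hirata *et al.* 2001]. Mousawi *et al.* [2026] study queries for shuffle ideals, and Attias *et al.* [2025] prove hardness for general regular expressions.

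Algorithms for deterministic or multiplicity automata [Angluin 1987, Beimel *et al.* 2000] do not suffice here. Consider a path requiring each of $10^11,\dots,10^t1$ to occur. Its Hankel matrix contains the matrix indexed by $I,J\subseteq\{1,\dots,t\}$ that records whether $I\cup J$ is the whole set. This matrix has rank $2^t$, so both kinds of automata need exponentially many states.

Several ideas below come from earlier work. Algorithm 1 adapts the monotone theory of Bshouty [1995] to sets of words closed under taking substrings. Unused symbols have served as a tool in learning unions of patterns [Arimura *et al.* 1997]. Defeating queries with digital signatures is due to Angluin and Kharitonov [1995]. Their method needs the target to verify a formula, which small Boolean decision trees cannot do in general. We show that trees over patterns can do so in exactly the hard cases of Table 1 that we need, and we extend the positive result up to that boundary.

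## 2 Decision Trees over Regular Patterns

Fix finite alphabets $\Sigma\subseteq\Gamma$ with $0,1\in\Sigma$. Sequences are words over $\Gamma$, and the constants of patterns come from $\Sigma$. The letters of $\Gamma-\Sigma$ are *spare*. The empty word is $\lambda$, and a *factor* is a contiguous substring.

A *regular pattern* is a nonempty string of constants and pairwise distinct variables. A word *matches* it if the word results from replacing the variables by words in $\Gamma^*$, with $\lambda$ allowed. The pattern is *$k$-variable* if it has at most $k$ variables. We call $x\alpha y$ with $\alpha\in\Sigma^+$ a *substring pattern*, and $x_01x_11\cdots1x_r$ a *counting pattern*.

A *decision tree over regular patterns* has a pattern at each internal node and 0 or 1 at each leaf. A word goes right at a node if it matches the pattern, and left otherwise. The leaf reached gives its value. The *size* of a tree is its number of nodes plus the total length of its patterns. We write $\mathrm{DTRP}(*,k)$ for the class of trees of any depth over $k$-variable patterns. A *substring tree* uses only substring patterns.

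A *membership query* asks for the value of the target on a word of $\Gamma^*$. An *equivalence query* proposes a hypothesis that can be evaluated in polynomial time. The answer is either "yes" or a word on which the hypothesis is wrong.

A class is *exactly learnable in polynomial time* if some algorithm using these queries always reaches the answer "yes" within the following bound. At every moment, its running time is polynomial in the size $s$ of the target and the length $n$ of the longest counterexample so far.

## 3 Constructing Hypotheses from Queries

Throughout this section $\#$ is a spare letter. Enlarging $\Sigma$ if necessary, we take $\Sigma=\Gamma-\{\#\}$. The first algorithm learns substring trees. The second uses copies of the first to learn $\mathrm{DTRP}(*,2)$.

Let $g$ be computed by a substring tree with $t$ leaves. Let $\mathrm{Fac}(w)$ be the set of factors of $w$ that belong to $\Sigma^+$. A finite set $X\subseteq\Sigma^+$ is *closed* if it contains every nonempty factor of each of its members.

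Every $\mathrm{Fac}(w)$ is closed. Conversely, joining the members of a closed set $X$ by $\#$ gives a word $w$ with $\mathrm{Fac}(w)=X$. Since $g(w)$ depends only on $\mathrm{Fac}(w)$, we may write $g(X)$, and one membership query gives this value.

Let $A$ and $Y$ be closed, and let $\triangle$ denote symmetric difference. A word $\beta$ is *movable* at $Y$ toward $A$ if $\beta\in Y\triangle A$ and $Y\triangle\{\beta\}$ is closed. Let $\tau(A,Y)$ be the conjunction, over all movable $\beta$, of the conditions "$\beta\in Z$ if and only if $\beta\in Y$" on a closed set $Z$.

Algorithm 1 keeps a family $\mathcal A$ of closed sets, a family $\mathcal Y(A)$ for each $A\in\mathcal A$, and the hypothesis

$$h=\bigwedge_{A\in\mathcal A}\ \bigvee_{Y\in\mathcal Y(A)}\tau(A,Y).$$

An empty conjunction is 1 and an empty disjunction is 0.

```
function WALK(A, X : closed sets) : closed set;
 begin
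   Y ← X;
   while g(Y △ {β}) = 1 for some β movable at Y toward A do
     Y ← Y △ {β};
   return(Y)
 end

procedure LEARN1;
 begin
   𝒜 ← ∅;
   while the equivalence query on h returns a word w do
     begin
       X ← Fac(w);
       if h(X) = 1 then add X to 𝒜, with 𝒴(X) = ∅
       else begin
         choose A in 𝒜 such that X satisfies no τ(A,Y), Y in 𝒴(A);
         add WALK(A, X) to 𝒴(A)
       end
     end
 end
```

*Algorithm 1*

**Lemma 1** Let $g(A)=0$, $g(X)=1$ and $Y=\mathrm{WALK}(A,X)$. For every closed set $Z$ the following hold.

1. $Z$ satisfies $\tau(A,Y)$ if and only if $Y\triangle A\subseteq Z\triangle A$.
2. If $Z$ reaches the same leaf as $Y$, it satisfies $\tau(A,Y)$.
3. If $Z$ reaches the same leaf as $A$, it does not satisfy $\tau(A,Y)$.

*Proof.* (1) If the inclusion holds, $Z$ agrees with $Y$ on every movable word. Conversely, let $Z$ satisfy $\tau(A,Y)$.

For $\alpha\in Y-A$, take a longest $\beta\in Y$ containing $\alpha$. Then $\beta\notin A$ because $A$ is closed, and $Y-\{\beta\}$ is closed. Thus $\beta$ is movable, so $\beta\in Z$ and hence $\alpha\in Z$.

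For $\alpha\in A-Y$, take a shortest nonempty factor $\beta$ of $\alpha$ outside $Y$. Then $\beta\in A$, and $Y\cup\{\beta\}$ is closed. Thus $\beta$ is movable, so $\beta\notin Z$ and hence $\alpha\notin Z$.

(2) At the end of the walk, $g(Y)=1$ and $g(Y\triangle\{\beta\})=0$ for every movable $\beta$. Each such $\beta$ is therefore tested on the path of $Y$, and $Z$ gives the same answers on that path.

(3) The paths of $A$ and $Y$ part at a test of some $\alpha\in Y\triangle A$. Since $Z$ agrees with $A$ on $\alpha$, the inclusion in (1) fails. □

Call $\beta$ *essential* if $g(Y)\ne g(Y\triangle\{\beta\})$ for some $Y$ with both sets closed. Every formula or tree over substring patterns that computes $g$ must test each essential word.

**Lemma 2** Algorithm 1 receives at most $t^2$ counterexamples and runs in time polynomial in $t$ and $n$. Its final hypothesis tests exactly the essential words.

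*Proof.* A set $X$ added to $\mathcal A$ has $g(X)=0$ and $h(X)=1$. By Lemma 1 (3), its leaf differs from the leaves of all earlier members of $\mathcal A$.

Suppose that $Y=\mathrm{WALK}(A,X)$ reaches the same leaf as an earlier $Y'\in\mathcal Y(A)$. Parts (2) and (1) of Lemma 1 give

$$Y'\triangle A\subseteq Y\triangle A\subseteq X\triangle A,$$

where the last inclusion holds because the walk only moves toward $A$. Then $X$ satisfies $\tau(A,Y')$, contrary to the choice of $A$. Hence the members of $\mathcal Y(A)$ reach distinct leaves.

If $t_b$ leaves have label $b$, the number of counterexamples is at most $t_0+t_0t_1\le t^2$. A walk involves $O(n^2)$ words of length at most $n$ and has $O(n^2)$ steps, which gives the time bound. Every word tested by $h$ is movable at the end of a walk and so is essential. The final $h$ equals $g$, so it tests all essential words. □

Now let $f$ be computed by a tree $T$ of size $s$ over two-variable patterns. Each pattern is a constant word or is equivalent to $\alpha x\beta y\gamma$ with $\alpha,\beta,\gamma\in\Sigma^*$. We call $\alpha$ its *head*, $\beta$ its *core* and $\gamma$ its *tail*. The difficulty is that the core must avoid the head and the tail, whose lengths differ from node to node. Fixing both ends of the word removes this difficulty.

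**Lemma 3** For any $b,e\in\Gamma^*$, the function $g_{b,e}(m)=f(b\#m\#e)$ is computed by a substring tree with at most $s$ leaves.

*Proof.* The word $b\#m\#e$ matches no constant pattern. It matches $\alpha x\beta y\gamma$ exactly when $b=\alpha b'$, $e=e'\gamma$, and $\beta$ occurs in one of $b'$, $m$, $e'$. As a test on $m$, each node is therefore constant or is the test $x\beta y$. □

The next lemma lists the ways in which cutting a word can change its value.

**Lemma 4** Let $w=umv$, let $p$ be a prefix of $m$, and let $q$ be a suffix of $m$. If $f(w)\ne f(up\#m\#qv)$, one of the following holds.

- (a) Some head is a prefix of $w$ but not of $u$, or some tail is a suffix of $w$ but not of $v$.
- (b) The word $w$ is a constant pattern of $T$, or $m$ is a factor of a core.
- (c) Some prefix of $m$ longer than $p$ is a suffix of a core, or some suffix of $m$ longer than $q$ is a prefix of a core.

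*Proof.* Assume that none holds, and put $w'=up\#m\#qv$. Neither word matches a constant pattern of $T$.

Consider a pattern $\alpha x\beta y\gamma$. If $\alpha$ is not a prefix of $w$, or $\gamma$ is not a suffix of $w$, neither word matches. Otherwise $u=\alpha u'$ and $v=v'\gamma$, since (a) fails. Then $w$ matches exactly when $\beta$ occurs in $u'mv'$, and $w'$ matches exactly when $\beta$ occurs in one of $u'p$, $m$, $qv'$.

These three words are factors of $u'mv'$. Conversely, an occurrence of $\beta$ in $u'mv'$ cannot cover $m$, since (b) fails. It therefore lies within one of $u'$, $m$, $v'$, or crosses exactly one boundary. In the latter case it lies within $u'p$ or $qv'$, since (c) fails. Thus $w$ and $w'$ match the same patterns of $T$, a contradiction. □

Algorithm 2 works in *epochs* and keeps a set $W$ of words throughout. Within an epoch it also keeps a table $E$ of words with known values, and a set $F(u,v)$ of words for each pair $(u,v)$. For each pair $(b,e)$ it keeps a copy of Algorithm 1 with target $g_{b,e}$. These sets and copies are created only when needed. A copy not yet created has hypothesis 1.

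A word $w$ is parsed as follows. Let $u$ be its longest prefix that is a prefix of a word in $W$. Let $v$ be its longest suffix that is a suffix of a word in $W$. If $|u|+|v|>|w|$, call $w$ *cramped*.

Otherwise write $w=umv$. Let $p$ be the longest prefix of $m$ that is a prefix of a word in $F(u,v)\cup\{\lambda\}$. Define the suffix $q$ symmetrically.

The hypothesis $H$ returns the stored value if $w$ is in $E$. Otherwise it returns 0 if $w$ is cramped. In all other cases it applies the current hypothesis of the copy for $(up,qv)$ to $m$.

```
procedure LEARN2;
 begin
   W ← {λ};
   for r ← 1, 2, ... do   /* epoch r */
     begin
       empty E and all F(u,v); discard all copies of LEARN1;
       repeat
         ask the equivalence query on H; halt if the answer is "yes";
         parse the counterexample w;
         if w is cramped then store (w, f(w)) in E
         else if f(up#m#qv) = f(w) then
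           give the counterexample m to the copy for (up, qv)
         else begin   /* a fault */
           store (w, f(w)) in E;  add m to F(u,v)
         end
       until |F(u,v)| > 4r² for some pair (u,v);
       for that pair, add um'v to W for every m' in F(u,v)
     end
 end
```

*Algorithm 2*

**Lemma 5** Algorithm 2 exactly learns $\mathrm{DTRP}(*,2)$ in polynomial time.

*Proof.* A copy receives $m$ only when its hypothesis on $m$ differs from $f(w)=g_{up,qv}(m)$. These are true counterexamples, and the copy's membership queries can be answered through $f$. By Lemmas 2 and 3, each copy receives at most $s^2$ counterexamples.

Fix an epoch and a pair $(u,v)$. Its faults are distinct words, because each is stored in $E$. At most $s+s^2$ of them satisfy (b) of Lemma 4.

A fault satisfying (c) makes some nonempty suffix of a core a prefix of a word in $F(u,v)$ for the first time, or does the symmetric thing for a prefix of a core. This happens at most $2s$ times. Hence at most $s^2+3s\le4s^2$ faults of the pair fail to satisfy (a).

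When an epoch $r\ge s$ ends, the overflowing pair therefore has a fault satisfying (a). Suppose a head $\alpha$ is a prefix of that fault but not of $u$. By the choice of $u$, no word in $W$ began with $\alpha$, and after the update one does. The case of a tail is symmetric. There are at most $2s$ heads and tails, so there are at most $3s$ epochs. It follows that $|W|=O(s^3)$.

All words in $W$ have length at most $n$, so an epoch has at most $((n+1)|W|)^2$ pairs $(u,v)$. For each pair there are:

- at most $n$ cramped words, since such a word is determined by its length;
- at most $4r^2+1$ faults;
- at most $((n+1)(4r^2+1))^2$ possible pairs $(p,q)$, each selecting one copy.

The total number of counterexamples is thus polynomial in $s$ and $n$. Each is processed in polynomial time, and $H$ can be evaluated in polynomial time. □

## 4 Formula Verification by Regular Patterns

Section 3 depends on being able to realize any closed set of factors in one word. We now show that small changes to the setting let a tree confine all useful queries to encodings of solutions of a formula.

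A *guard* is a list of patterns, each with a prescribed answer. A word *passes* the guard if it gives all the prescribed answers. A guard can be placed above a tree as a path of nodes on which each wrong answer leads to a leaf labeled 0. The sizes then add, up to a constant factor.

We consider three settings.

- (A) $\Sigma=\Gamma$, and the guard uses only substring patterns.
- (B) $\Gamma$ is arbitrary, and the guard uses three-variable patterns.
- (C) $\Gamma$ is arbitrary, and the guard uses substring patterns and one counting pattern.

**Lemma 6** Let $\Phi$ be a 3-CNF formula in $\xi_1,\dots,\xi_M$. In each setting one can compute, in polynomial time, a guard and words $\omega_1,\dots,\omega_M\in\{0,1\}^+$ with the following properties. Let $\xi(w)$ be the assignment in which $\xi_i=1$ exactly when $\omega_i$ occurs in $w$.

1. From a satisfying assignment $\xi$, one can compute in polynomial time a word $\mathrm{enc}(\xi)$ that passes the guard and has $\xi(\mathrm{enc}(\xi))=\xi$.
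2. If $w\in\Gamma^*$ passes the guard, then $\xi(w)$ satisfies $\Phi$.

*Proof for (A).* Give distinct names of the form $10^j1$, with $j=1,2,\dots$, to the indices $0,\dots,M$, to the pairs $(i,b)$ with $1\le i\le M$ and $b\in\{0,1\}$, and to the clauses. Denote these names by $\langle i\rangle$, $\langle i,b\rangle$ and $\langle C\rangle$. In a concatenation of names, a name occurs only as one of the concatenated pieces.

Let $U_{i,b}$ consist of $\langle i,b\rangle$, then the names of all clauses satisfied by $\xi_i=b$, and then $\langle i\rangle$. Neither of $U_{i,0}$, $U_{i,1}$ is a prefix of the other. For any assignment $\xi$, put

$$\mathrm{enc}(\xi)=\langle0\rangle\,U_{1,\xi_1}\cdots U_{M,\xi_M},\qquad \omega_i=\langle i,1\rangle .$$

The guard imposes these conditions.

- (A1) The words $\langle0\rangle$, $\langle M\rangle$ and all clause names occur.
- (A2) For each $c\in\Gamma$, neither $c\langle0\rangle$ nor $\langle M\rangle c$ occurs.
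- (A3) The word $\langle i-1\rangle\gamma c$ does not occur whenever $\gamma$ is a proper prefix of $U_{i,0}$ or $U_{i,1}$, $c\in\Gamma$, and $\gamma c$ is a prefix of neither.

There are polynomially many conditions. In $\mathrm{enc}(\xi)$ each index name occurs once, in its intended place, so (A2) and (A3) hold. If $\xi$ satisfies $\Phi$, then (A1) holds too. Also, $\omega_i$ occurs exactly when $\xi_i=1$.

Conversely, let $w$ pass. By (A1) and (A2) it begins with $\langle0\rangle$. Applying (A3) for $i=1,\dots,M$ shows that $w$ is a prefix or an extension of some $\mathrm{enc}(\xi)$. A proper extension violates (A2), and a proper prefix lacks $\langle M\rangle$. Hence $w=\mathrm{enc}(\xi)$. All clause names occur, so $\xi$ satisfies $\Phi$. □

*Proof for (B).* Number the variables $1,\dots,M$ and the clauses from $M+1$ on. By repeating literals, give each clause exactly three, numbered $0,1,2$. For each index $j$ and each $h\in\{0,1,2\}$, put

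$$\alpha_j=1\,0^{2j}\,111,\qquad \beta_j=111\,0^{2j+1}\,1,\qquad V_{j,h}=1\,0^{2j}\,1^{3+h}\,0^{2j+1}\,1 .$$

Let $\omega_i=V_{i,1}$. To *forbid the pair* $(\alpha,\beta)$ is to require that neither $x\alpha y\beta z$ nor $x\beta y\alpha z$ matches. It means that $\alpha$ and $\beta$ have no disjoint occurrences. The guard imposes these conditions.

- (B1) The word $010$ does not occur, and $V_{i,2}$ does not occur for any variable $i$.
- (B2) For each $j$, both $\alpha_j$ and $\beta_j$ occur, and the pair $(\alpha_j,\beta_j)$ is forbidden.
- (B3) If $\xi_i=b$ falsifies literal $h$ of clause $j$, the pair $(V_{j,h},V_{i,b})$ is forbidden.

For a satisfying $\xi$, let $h_i=\xi_i$ for each variable, and let $h_j$ be the number of the first true literal for each clause. Let $\mathrm{enc}(\xi)$ be the concatenation of all the $V_{j,h_j}$.

Its runs of zeros have distinct lengths and are separated by at least two ones. Thus $\alpha_j$ and $\beta_j$ occur once each, and these occurrences overlap. Moreover, $V_{j,h}$ occurs exactly when $h=h_j$. This proves (1).

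Now let $w$ pass. By (B2), $w$ has overlapping occurrences of $\alpha_j$ and $\beta_j$. Their zeros form maximal runs of different lengths, so these runs are disjoint.

If the run of $\beta_j$ comes first, the occurrences share a single 1 between the runs, which gives $010$. Hence the run of $\alpha_j$ comes first. The two runs are then separated by three, four or five ones, so some $V_{j,h}$ occurs. In particular, $V_{i,b}$ occurs for $b=\xi(w)_i$, by (B1) and the definition of $\xi(w)$.

For a clause $j$, take $h$ such that $V_{j,h}$ occurs. Suppose literal $h$ is false, with variable $i$ and $b=\xi(w)_i$. The occurrences of $V_{j,h}$ and $V_{i,b}$ each contain two consecutive maximal runs of zeros, and the four runs are distinct. They could therefore overlap only in a boundary 1, which again gives $010$. So they are disjoint, contrary to (B3). This proves (2). □

*Proof for (C).* The standard reduction to directed Hamiltonian path [Sipser 2012, Section 7.5] gives a digraph on vertices $1,\dots,L$ with one designated arc for each variable. For every Hamiltonian path, setting $\xi_i=1$ exactly when the $i$th designated arc is used gives a satisfying assignment. Every satisfying assignment arises from a path computable in polynomial time.

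The guard requires $10^j1$ to occur for each vertex $j$. It forbids $10^j10^{j'}1$ whenever $(j,j')$ is not an arc. It also forbids the counting pattern with $L+2$ ones.

A passing word has at most $L$ gaps between consecutive ones. These gaps must be $0^1,\dots,0^L$ in some order, and the order is a Hamiltonian path. Conversely, a path $j_1,\dots,j_L$ gives the passing word $10^{j_1}1\cdots10^{j_L}1$. Take $\omega_i=10^j10^{j'}1$, where $(j,j')$ is the $i$th designated arc. □

The use of forced overlaps in (B) and (C) is in the spirit of the hardness proof for shortest superstrings [Gallant *et al.* 1980].

## 5 Learnable Classes

This section combines the preceding constructions into the classification of Table 1.

**Theorem 1** Fix $k\ge0$ and finite alphabets $\Sigma\subseteq\Gamma$ with $|\Sigma|\ge2$.

1. If $k\le1$, or if $k=2$ and $\Sigma\ne\Gamma$, then $\mathrm{DTRP}(*,k)$ is exactly learnable in polynomial time.
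2. In every other case, provided that one-way functions exist, the following are equivalent.
   - (i) $\mathrm{DTRP}(*,k)$ is polynomial-time PAC learnable with membership queries.
   - (ii) $\mathrm{DTRP}(*,k)$ is polynomial-time PAC learnable from random examples alone.
   - (iii) Boolean decision trees are polynomial-time PAC learnable from random examples alone.

The terms in the theorem have the following meanings. A *PAC learner* receives a size bound $s$, a length bound $n$ and an accuracy $0<\varepsilon<1$. It draws labeled examples from an arbitrary unknown distribution on words of length at most $n$. In time polynomial in $s$, $n$ and $1/\varepsilon$, it outputs an efficiently evaluable hypothesis whose error is at most $\varepsilon$ with probability at least $2/3$. Repetition and validation raise this probability to any constant below 1.

A *Boolean decision tree* tests single bits of $a\in\{0,1\}^N$. For these trees the time must be polynomial in $N$, the number of leaves and $1/\varepsilon$. One-way functions are always understood to be secure against polynomial-size circuits.

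Exact learnability implies PAC learnability with membership queries [Angluin 1988]. We use two further known results.

**Theorem 2** [Angluin 1987] A language accepted by a deterministic finite automaton is exactly learnable in time polynomial in the number of states and the length of the longest counterexample.

**Theorem 3** [Rompel 1990; Goldreich 2004, Chapter 6] If one-way functions exist, there is a stateless polynomial-time signature scheme with the following properties. Verification is deterministic and accepts every honestly generated signature. Any polynomial-size circuit family, given the public key and signatures on messages of its choice, produces a valid signature on a new message with only negligible probability in the security parameter.

*Proof of Theorem 1.* Lemma 5 proves part 1 for $k=2$. For $k\le1$, each pattern is a constant word or has the form $\alpha x\gamma$. After reading $w$, let an automaton remember three things:

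- the longest prefix of $w$ that is a prefix of a head or of a constant pattern;
- the longest suffix of $w$ that is a prefix of a tail;
- the number $\min(|w|,s)$.

This information can be updated letter by letter, and it determines the answer to every test. There are at most $(s+1)^3$ states, so Theorem 2 applies.

In part 2, (ii) clearly implies (i). We prove the other two implications.

*(i) implies (iii).* Let $B$ be an unknown Boolean tree with at most $t$ leaves, and let $P$ be a distribution on $\{0,1\}^N$. Generate signature keys with security parameter $\kappa=N+t+\lceil1/\varepsilon\rceil+\kappa_0$, where $\kappa_0$ is a constant chosen below. Pad signatures to a fixed length.

Convert the verification circuit, with the public key fixed, into a 3-CNF formula $\Phi$ having one variable for each input and each gate. Let the first $N$ variables hold the message. Every satisfying assignment contains a message and a valid signature on it. Every valid pair extends efficiently to a satisfying assignment.

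Apply Lemma 6, using (A) if $k=2$ and (B) if $k\ge3$. Let $T$ consist of the guard followed by $B$, with each test of bit $i$ replaced by $x\omega_iy$. Then $T$ belongs to $\mathrm{DTRP}(*,k)$ and has size polynomial in $\kappa$.

Run the learner from (i) on $T$ with accuracy $\varepsilon/10$ and success probability $9/10$. To supply an example, draw $(a,B(a))$, sign $a$, extend the pair to a satisfying assignment $\xi$, and return $(\mathrm{enc}(\xi),B(a))$. By Lemma 6 (1), these are independent examples of $T$ from a distribution that is fixed once the keys are fixed.

Answer a membership query $w$ by 0 if $w$ fails the guard. Otherwise, by Lemma 6 (2), $\xi(w)$ contains a message $a$ and a valid signature, and the value of $T$ on $w$ is $B(a)$. If $a$ has already been drawn, return its known label. If not, abort.

An abort exhibits a forgery. For each $\kappa$, fix the parameters, the labeled draws from $P$ and the learner's coins so as to maximize the probability of an abort. The simulation becomes a polynomial-size circuit that needs only the public key and a signing oracle. By Theorem 3, a sufficiently large $\kappa_0$ makes the abort probability at most $1/100$, uniformly in $B$ and $P$. Until an abort, the simulation is identical to a real run.

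Suppose the learner returns $h$ with error at most $\varepsilon/10$. Choose signing coins once at random. Output the hypothesis that signs $a$ with these coins, encodes the resulting assignment, and applies $h$. Its expected error under $P$ equals the error of $h$. By Markov's inequality, its error exceeds $\varepsilon$ with probability at most $1/10$. The overall success probability is at least $9/10-1/10-1/100>2/3$.

*(iii) implies (ii).* The possible patterns are exponentially many, so they cannot all be made Boolean attributes. This is the infinite attribute setting of Blum [1992]. We compress the attributes by a filter in the manner of Bloom [1970], and let the tree correct the false matches.

Ignore the names of variables. A word of length at most $n$ matches at most $K=(k+1)(n+1)^{2k}$ patterns with at most $k$ variables, and these can be listed from the endpoints of the substituted factors. Patterns longer than $n+k$ never match, so we may remove their nodes from the target $T$.

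Suppose the Boolean learner uses at most $(Nt/\varepsilon)^c$ examples and succeeds with probability $9/10$, for an integer $c\ge1$. Put $r=2c$ and $t'=(2rs)^r$. Let $R$ be the least power of two with

$$R\ge 200\,r\,t'\,(sK)^2/\varepsilon^2 .$$

All these quantities are polynomially bounded.

Choose independent hash functions $\phi_1,\dots,\phi_r$ from patterns of length at most $n+k$ to $R$ values, each with collision probability at most $1/R$. Random binary linear maps on a fixed-length encoding suffice. Represent $w$ by $r$ tables of $R$ bits. In table $j$, set bit $\phi_j(\pi)$ for every listed pattern $\pi$ that $w$ matches.

Say that table $j$ *errs* on $w$ if bit $\phi_j(\pi)$ is set for some pattern $\pi$ of $T$ that $w$ does not match. For fixed $w$, the tables err independently, each with probability at most $sK/R$.

Define Boolean trees $B_r,\dots,B_1$ in this order. The tree $B_j$ follows $T$. At a node labeled $\pi$, it reads the bit for $\pi$ in table $j$ and goes left if the bit is 0. Otherwise it reads the bits for $\pi$ in tables $j+1,\dots,r$. If all are 1, it goes right. At the first 0, it continues at the root of a copy of $B_{j+1}$.

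If $t_j$ is the number of leaves of $B_j$, then $t_r\le s$ and $t_j\le s+rs\,t_{j+1}$. Hence $t_1\le t'$.

A move to the left is always correct. A transfer from $B_j$ to $B_{j+1}$ occurs only if table $j$ errs. A wrong move to the right in $B_j$ occurs only if tables $j,\dots,r$ all err. Thus $B_1$ agrees with $T$ on $w$ unless every table errs.

By Markov's inequality, with probability at least $9/10$ over the hash functions, the two trees disagree on probability mass at most $\eta=10(sK/R)^r$.

Run the Boolean learner on the tables, with leaf bound $t'$ and accuracy $\varepsilon/2$, using the labels of $T$. Stop it if it exceeds its time bound. It requests at most $Q=(2rRt'/\varepsilon)^c$ examples, and the choice of $R$ gives $\eta Q\le\varepsilon/10$. With probability at least $9/10$, all the supplied labels therefore agree with $B_1$.

Altogether, with probability at least $7/10$, the output has error at most $\varepsilon/2+\eta\le\varepsilon$ against $T$. □

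One-way functions were used only to pass from (i) to (iii). For $k\ge2$, statements (ii) and (iii) are equivalent unconditionally. Indeed, a Boolean example $a$ can be encoded by concatenating the words $10^i1$ for which $a_i=1$.

The proof that (i) implies (iii) works with any of the three guards. It therefore gives a sharper description of the boundary.

**Corollary 1** Suppose that one-way functions exist and that Boolean decision trees are not polynomial-time PAC learnable from random examples. For $|\Sigma|\ge2$, none of the following classes is polynomial-time PAC learnable with membership queries:

1. substring trees, when there is no spare letter;
2. trees over the patterns $x\alpha y$ and $x\alpha y\beta z$, even with spare letters;
3. substring trees with one additional node testing a counting pattern, even with spare letters.

The third case is of some practical interest. The best single test reported by Arikawa *et al.* [1992] is a counting pattern, which asks for at least five polar residues. Under the assumptions of the corollary, one such test with an unrestricted threshold is enough to destroy the learnability of substring trees.

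## 6 Conclusion

We have shown that the bound on depth can be removed from the learning of decision trees over two-variable regular patterns, given queries and one spare letter. Assuming one-way functions, removing the spare letter or allowing a third variable gives a problem equivalent to learning Boolean decision trees without queries.

The positive results have limits. They assume correct answers to queries on artificial sequences, and their hypotheses are formulas or programs rather than trees. The polynomial bound for Algorithm 2 has a large degree, which we have not tried to reduce. Algorithm 1 is much simpler and identifies the essential motifs exactly. Testing it on a trained sequence classifier, which can answer artificial queries cheaply, would be a natural next step.

## References

[Angluin 1987] D. Angluin. Learning Regular Sets from Queries and Counterexamples. *Inform. Comput.*, Vol. 75 (1987), pp. 87–106.

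[Angluin 1988] D. Angluin. Queries and Concept Learning. *Machine Learning*, Vol. 2 (1988), pp. 319–342.

[Angluin and Kharitonov 1995] D. Angluin and M. Kharitonov. When Won't Membership Queries Help? *J. Comput. Syst. Sci.*, Vol. 50 (1995), pp. 336–355.

[Arikawa *et al.* 1992] S. Arikawa, S. Kuhara, S. Miyano, Y. Mukouchi, A. Shinohara and T. Shinohara. A Machine Discovery from Amino Acid Sequences by Decision Trees over Regular Patterns. In *Proc. Int. Conf. on Fifth Generation Computer Systems*, ICOT, 1992.

[Arimura *et al.* 1997] H. Arimura, H. Ishizaka and T. Shinohara. Learning Unions of Tree Patterns Using Queries. *Theoret. Comput. Sci.*, Vol. 185 (1997), pp. 47–62.

[Attias *et al.* 2025] I. Attias, L. Reyzin, N. Srebro and G. Vardi. On the Hardness of Learning Regular Expressions. arXiv:2510.04834, 2025.

[Beimel *et al.* 2000] A. Beimel, F. Bergadano, N.H. Bshouty, E. Kushilevitz and S. Varricchio. Learning Functions Represented as Multiplicity Automata. *JACM*, Vol. 47 (2000), pp. 506–530.

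[Bloom 1970] B.H. Bloom. Space/Time Trade-offs in Hash Coding with Allowable Errors. *Commun. ACM*, Vol. 13 (1970), pp. 422–426.

[Blum 1992] A. Blum. Learning Boolean Functions in an Infinite Attribute Space. *Machine Learning*, Vol. 9 (1992), pp. 373–386.

[Bshouty 1995] N.H. Bshouty. Exact Learning Boolean Functions via the Monotone Theory. *Inform. Comput.*, Vol. 123 (1995), pp. 146–153.

[Ehrenfeucht and Haussler 1989] A. Ehrenfeucht and D. Haussler. Learning Decision Trees from Random Examples. *Inform. Comput.*, Vol. 82 (1989), pp. 231–246.

[Gallant *et al.* 1980] J. Gallant, D. Maier and J.A. Storer. On Finding Minimal Length Superstrings. *J. Comput. Syst. Sci.*, Vol. 20 (1980), pp. 50–58.

[Goldreich 2004] O. Goldreich. *Foundations of Cryptography, Vol. II: Basic Applications*. Cambridge University Press, 2004.

[Hirata *et al.* 2001] K. Hirata, H. Sakamoto and H. Arimura. A Catalog for Prediction-Preserving Reducibility with Membership Queries on Formal Languages. *RIMS Kôkyûroku*, Vol. 1205 (2001).

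[Mousawi *et al.* 2026] S.M. Mousawi, P. San Pietro and S. Zilles. Learning Shuffle Ideals with Membership Queries and Contrastive Examples. arXiv:2609.32820, 2026.

[Rompel 1990] J. Rompel. One-Way Functions are Necessary and Sufficient for Secure Signatures. In *Proc. 22nd ACM Symp. Theory of Computing*, 1990. pp. 387–394.

[Sipser 2012] M. Sipser. *Introduction to the Theory of Computation*, 3rd edition. Cengage Learning, 2012.

[Vardi 2026] G. Vardi. Hardness of Learning Juntas and Decision Trees from Subexponential LWE. arXiv:2611.41514, 2026.
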